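\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\title{A Monotonicity Proof that Gradient Descent Optimizes\\
Over-parameterized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent fits arbitrary bounded labels with a wide two-layer ReLU
network, although the training loss is neither convex nor smooth. Du, Zhai,
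P\'oczos and Singh proved this, with a linear rate, for any data set without
parallel inputs. We give a proof of their theorem that consists of one
application of Hoeffding's inequality and a short induction. It keeps their
model and initialization, needs less width, and allows a larger step size.

The proof uses the fact that the slope of ReLU is monotone. The matrix that
maps one residual to the next is therefore trapped, entry by entry, between two
Gram matrices of the \emph{untrained} network, taken with a small positive and
a small negative bias. There is no need to count activation changes, to treat
unstable neurons separately, or to expand the loss to second order.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Wide neural networks trained from a random starting point routinely reach zero
training loss. The theorem of \citet{du2019} is a standard explanation of this
behavior. The idea behind it is brief: the weights hardly move, so training
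resembles a linear iteration. Most of the work in its proof goes into the kink
of the activation function. This paper replaces that work by one comparison
inequality.

The network has $m$ hidden units and computes
\[
f(\mathbf{W},\mathbf{a},\x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\w_r^\top\x),
\qquad \sigma(z)=\max\{z,0\},
\]
with $\x,\w_r\in\mathbb{R}^d$. The weights are initialized independently, with
$\w_r(0)\sim N(\mathbf{0},\bI)$ and $a_r$ uniform on $\{-1,1\}$. For data
$(\x_1,y_1),\dots,(\x_n,y_n)$, write $u_i=f(\mathbf{W},\mathbf{a},\x_i)$ for the
predictions and $\e=\y-\bu$ for the residual. The loss is $\frac12\norm{\e}^2$.
With the convention $\sigma'(z)=\mathbb{I}\{z\ge0\}$, gradient descent on the
first layer with step size $\eta$ reads
\begin{equation}\label{eq:gd}
\w_r(k+1)-\w_r(k)=\frac{\eta\,a_r}{\sqrt m}\sum_{j=1}^n
e_j(k)\,\sigma'\big(\w_r(k)^\top\x_j\big)\,\x_j .
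\end{equation}

Take unit inputs and bounded labels, and let $\lambda_0$ be the least eigenvalue
of the infinite-width Gram matrix $\bH^\infty$ (Assumption~\ref{asmp:main}).
The main theorem of \citet[Theorem~4.1]{du2019} states that, with probability at
least $1-\delta$,
\begin{equation}\label{eq:original}
\norm{\e(k)}^2\le\Big(1-\frac{\eta\lambda_0}{2}\Big)^{k}\norm{\e(0)}^2
\ \text{ for all }k,
\quad\text{provided}\quad
m=\Omega\Big(\frac{n^6}{\lambda_0^4\delta^3}\Big),\ \
\eta=O\Big(\frac{\lambda_0}{n^2}\Big).
\end{equation}
We prove this for $m=\Omega(n^4\lambda_0^{-4}\log(2n/\delta))$ and every
$\eta\le2/n$. The entire argument is Lemma~\ref{lem:main} together with
Section~\ref{sec:proof_gd}. We also recover the other three theorems of that
paper: positivity of $\lambda_0$, and convergence of gradient flow with one or
both layers trained.

\paragraph{Analysis Technique Overview}
Over one step, the output of a ReLU changes by the change in its input times the
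slope of a chord. Hence $\e(k+1)=(\bI-\eta\bH)\e(k)$ holds exactly, where
$\bH_{ij}$ is $\x_i^\top\x_j$ times an average of products of two slopes.
Slopes are nonnegative and increase with the input. As long as no weight vector
has moved by $R$, this average thus lies between the two values obtained by
shifting every \emph{initial} input by $-R$ and by $+R$. These two values do not
depend on the trajectory, and each is a mean of independent variables.
Hoeffding's inequality then gives $\bH\approx\bH^\infty$, so the residual
contracts. A geometric series shows that the weights never move by $R$.

\paragraph{Notations}
The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the
operator norm of a matrix. The indices $i,j\in\{1,\dots,n\}$ refer to samples
and $r\in\{1,\dots,m\}$ to neurons. The input of neuron $r$ on sample $i$ is
$z_{ri}=\w_r^\top\x_i$, and its initial value is $g_{ri}=z_{ri}(0)$.

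\section{Comparison with Previous Results}
\label{sec:comparison}

\paragraph{Counting Activation Changes}
\citet{li2018} and \citet{du2019} use the observation that few neurons change
sign during training. To obtain~\eqref{eq:original}, the latter prove four
probabilistic estimates. These concern the initial Gram matrix, its
perturbations, the number of neurons that can change sign, and the initial loss.
They then split the neurons into two classes for each sample, expand the squared
residual, and bound three error terms. \citet{arora2019} refine this analysis to
compare the residual with the linear iteration driven by $\bH^\infty$.
\citet{song2019} keep the framework and reach width
$n^4\lambda_0^{-4}\log^3(n/\delta)$ through sharper concentration. Step sizes of
order $1/\norm{\bH^\infty}$ are due to \citet{wu2019}. Neither the exponent $4$
nor the larger step size is new here.

From \citet{du2019} we keep the analysis in prediction space, the induction on
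the distance from initialization, and the fact that a Gaussian rarely falls in a
short interval. Their four estimates become one union bound, and their three
error terms do not arise.

\paragraph{Matrix Forms of a Gradient Step}
\citet{oymak2019,oymak2020} write the residual recursion exactly by averaging
the Jacobian along a step. Our chord slopes are the scalar form of that device.
Their convergence theorems take bounds on the spectrum and on the variation of
the Jacobian as hypotheses. For ReLU these are verified separately, the second
by counting sign changes. \citet{su2019} bound the next residual entrywise from
both sides with asymmetric Gram matrices. Their matrices depend on two
consecutive iterates, and are again controlled through sign changes.

What we add is the comparison~\eqref{eq:sandwich} with two biased copies of the
initial network. It handles the sampling error, the drift of the weights and the
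crossing of kinks within a step at the same time. Bracketing by monotonicity is
classical, as in the proof of the Glivenko--Cantelli theorem, but we do not know
of an earlier proof of~\eqref{eq:original} along these lines.

\paragraph{Other Analysis Approaches}
\citet{nguyen2021} gives a short proof that also avoids activation patterns.
There the decrease of the loss comes from training the output layer, so the
argument does not apply to~\eqref{eq:gd}, where that layer is frozen.
\citet{munteanu2022} obtain a smaller width after changing the initialization
and the scaling. \citet{zhu2026} gives a machine-checked convergence proof for
gradient flow with a smooth activation and paired initialization.

\section{Continuous Time Analysis}
\label{sec:continuous}

We begin with gradient flow. Because of the kink, we define a gradient flow to
be any locally absolutely continuous path that satisfies, for almost every
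$t\geq0$,
\begin{equation}\label{eq:gf}
\dot\w_r(t)=\frac{a_r}{\sqrt m}\sum_{j=1}^n e_j(t)\,q_{rj}(t)\,\x_j ,
\end{equation}
where $q_{rj}(t)$ is a subgradient of $\sigma$ at $z_{rj}(t)$. This includes the
choice $q_{rj}=\sigma'(z_{rj})$. All the convergence theorems are stated under
the hypotheses of \citet{du2019}.

\begin{asmp}\label{asmp:main}
For every $i$, $\norm{\x_i}=1$ and $\abs{y_i}\le C$. The matrix with entries
\[
\bH^\infty_{ij}=\x_i^\top\x_j\;
\E_{\w\sim N(\mathbf{0},\bI)}\big[\sigma'(\w^\top\x_i)\,\sigma'(\w^\top\x_j)\big]
\]
has least eigenvalue $\lambda_0>0$.
\end{asmp}

The diagonal entries of $\bH^\infty$ equal $1/2$, so $\lambda_0\le1/2$ and
$\norm{\bH^\infty}\le n/2$. The following criterion for positivity is due to
\citet{du2019}, and Appendix~\ref{sec:appendix} includes a proof.

\begin{thm}\label{thm:positive}
Pairwise non-parallel unit inputs have $\lambda_0>0$.
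\end{thm}

Fix $\delta\in(0,1)$ and put
\[
B=C+\sqrt{2\log(6n^2/\delta)},\qquad R=\frac{2nB}{\lambda_0\sqrt m}.
\]
Our condition on the width is
\begin{equation}\label{eq:width}
m\ge\frac{64\,n^4B^2}{\lambda_0^4},\qquad\text{equivalently}\qquad
nR\le\frac{\lambda_0}{4}.
\end{equation}

\begin{thm}[Gradient Flow]\label{thm:gf}
Under Assumption~\ref{asmp:main} and~\eqref{eq:width}, with probability at least
$1-\delta$, every gradient flow satisfies
$\norm{\e(t)}^2\le\exp(-\lambda_0t)\norm{\e(0)}^2$ for all $t\ge0$.
\end{thm}

Since $B^2\le(2C^2+24)\,n^2/\delta$, the width in~\eqref{eq:original} is enough
for~\eqref{eq:width}. So this contains Theorem~3.2 of \citet{du2019}.

\subsection{Proof of Theorem~\ref{thm:gf}}
\label{sec:proof_gf}

Call an array $p\in\mathbb{R}^{m\times n}$ \emph{admissible} if
\[
\sigma'(g_{ri}-R)\le p_{ri}\le\sigma'(g_{ri}+R)\qquad\text{for all }r,i.
\]
By convexity, these bounds hold for every subgradient and every chord slope of
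$\sigma$ on the interval $(g_{ri}-R,\,g_{ri}+R)$. For two arrays $p,q$, define
the $n\times n$ matrix
\[
\bH(p,q)_{ij}=\x_i^\top\x_j\cdot\frac1m\sum_{r=1}^m p_{ri}\,q_{rj}.
\]

We use Hoeffding's inequality \citep{hoeffding1963} in its usual sub-Gaussian
form. Suppose that $\E\exp(s(\xi-\E\xi))\le\exp(s^2/2)$ for all real $s$, as is
the case when $\xi\in[0,1]$. Then the average of $m$ independent copies of $\xi$
differs from $\E\xi$ by more than $\epsilon$ with probability at most
$2\exp(-m\epsilon^2/2)$.

\begin{lem}\label{lem:main}
Under Assumption~\ref{asmp:main} and~\eqref{eq:width}, with probability at least
$1-\delta$,
\[
\norm{\e(0)}\le B\sqrt n
\qquad\text{and}\qquad
\norm{\bH(p,q)-\bH^\infty}\le\frac{\lambda_0}{3}\ \text{ for all admissible }p,q.
\]
\end{lem}

\begin{proof}
Let $P_{ij}(b)=\frac1m\sum_r\sigma'(g_{ri}+b)\,\sigma'(g_{rj}+b)$, so that
$\bH^\infty_{ij}=\x_i^\top\x_j\,\E P_{ij}(0)$. Since $\sigma'\ge0$, all
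admissible $p,q$ satisfy
\begin{equation}\label{eq:sandwich}
P_{ij}(-R)\;\le\;\frac1m\sum_{r=1}^m p_{ri}\,q_{rj}\;\le\;P_{ij}(R).
\end{equation}
Apply Hoeffding's inequality to the $2n^2$ averages $P_{ij}(\pm R)$ and the $n$
averages $u_i(0)/\sqrt m=\frac1m\sum_ra_r\sigma(g_{ri})$. The latter have mean
zero, and they qualify because $g_{ri}\sim N(0,1)$ gives
$\E\exp(sa_r\sigma(g_{ri}))\le\E\cosh(sg_{ri})=\exp(s^2/2)$. With probability at
least $1-\delta$, all of these averages are within
$\epsilon=\sqrt{2\log(6n^2/\delta)/m}\le R/2$ of their means.

On this event $\abs{e_i(0)}\le C+\epsilon\sqrt m=B$, which gives the first
claim. A shift by $\pm R$ changes $\sigma'(g_{ri})$ with probability at most
$R/\sqrt{2\pi}\le0.4R$, so $\abs{\E P_{ij}(\pm R)-\E P_{ij}(0)}\le0.8R$. Both
ends of~\eqref{eq:sandwich} are therefore within $1.3R$ of $\E P_{ij}(0)$. Thus
every entry of $\bH(p,q)-\bH^\infty$ has absolute value at most $1.3R$, and its
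norm is at most $1.3\,nR\le\lambda_0/3$.
\end{proof}

To prove Theorem~\ref{thm:gf}, work on the event of the lemma. By the definition
of a subgradient, the function
$\tau\mapsto\sigma(z_{ri}(\tau))-q_{ri}(t)z_{ri}(\tau)$ is minimal at $\tau=t$.
Hence
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}\sigma(z_{ri})=q_{ri}\,\dot z_{ri}\qquad\text{for almost every }t,
\end{equation}
and~\eqref{eq:gf} gives $\dot\e=-\bH(q,q)\e$. Let $T\in(0,\infty]$ be the first
time at which some $\norm{\w_r(t)-\w_r(0)}$ reaches $R$. Before $T$ the array
$q(t)$ is admissible, so $\frac{d}{dt}\norm{\e}^2\le-\frac43\lambda_0\norm{\e}^2$
and $\norm{\e(t)}\le\exp(-2\lambda_0t/3)\norm{\e(0)}$. Consequently
\[
\int_0^T\norm{\dot\w_r}\,dt\le\sqrt{\frac nm}\int_0^T\norm{\e}\,dt
\le\frac{3nB}{2\lambda_0\sqrt m}=\frac34R .
\]
This forces $T=\infty$. \qed

\subsection{Jointly Training Both Layers}

Now let the output weights move too, so that~\eqref{eq:gf} holds with
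$a_r=a_r(t)$ and
\[
\dot a_r(t)=\frac1{\sqrt m}\sum_{j=1}^n e_j(t)\,\sigma(z_{rj}(t)).
\]

\begin{thm}[Gradient Flow on Both Layers]\label{thm:joint}
Let $Z=\sqrt{2\log(2mn/\delta)}$. Suppose that Assumption~\ref{asmp:main}
and~\eqref{eq:width} hold and that $m\ge(48\,nBZ/\lambda_0)^2$. With probability
at least $1-2\delta$, every such flow satisfies
$\norm{\e(t)}^2\le\exp(-\lambda_0t)\norm{\e(0)}^2$ for all $t\ge0$.
\end{thm}

For $m\ge2$, both width conditions, with $\delta/2$ in place of $\delta$, follow
from $m=\Omega(n^6\log(m/\delta)\lambda_0^{-4}\delta^{-3})$. This recovers
Theorem~3.3 of \citet{du2019}. The proof, in Appendix~\ref{sec:proof_joint},
uses Lemma~\ref{lem:main} unchanged.

\section{Discrete Time Analysis}
\label{sec:discrete}

We come to the main theorem.

\begin{thm}[Gradient Descent]\label{thm:gd}
Suppose that Assumption~\ref{asmp:main} and~\eqref{eq:width} hold, and let
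$0<\eta\le1/\norm{\bH^\infty}$. With probability at least $1-\delta$, the
iterates~\eqref{eq:gd} satisfy
\[
\norm{\bu(k)-\y}\le\Big(1-\frac{\eta\lambda_0}{2}\Big)^{k}\norm{\bu(0)-\y}
\qquad\text{for all }k\ge0 .
\]
\end{thm}

This implies~\eqref{eq:original}. The widths were compared after
Theorem~\ref{thm:gf}, the step sizes satisfy
$\lambda_0/n^2\le2/n\le1/\norm{\bH^\infty}$, and squaring the conclusion gives
the exponent $2k$ in place of $k$.

\subsection{Proof of Theorem~\ref{thm:gd}}
\label{sec:proof_gd}

Work on the event of Lemma~\ref{lem:main}, and put
$\rho=1-\eta\lambda_0/2\in[\frac12,1)$. Assume inductively that
$\norm{\e(l)}\le\rho^l\norm{\e(0)}$ for all $l\le k$, which is trivial for
$k=0$. By~\eqref{eq:gd} and the Cauchy--Schwarz inequality,
\[
\sum_{l=0}^{k}\norm{\w_r(l+1)-\w_r(l)}
\le\eta\sqrt{\frac nm}\sum_{l=0}^k\norm{\e(l)}
<\frac{\eta\,nB}{\sqrt m\,(1-\rho)}=R .
\]
So $z_{ri}(k)$ and $z_{ri}(k+1)$ both lie in $(g_{ri}-R,\,g_{ri}+R)$. Let
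$q_{ri}=\sigma'(z_{ri}(k))$, and let $p_{ri}$ be the slope of the chord of
$\sigma$ between these two points, with $p_{ri}=q_{ri}$ if they coincide. Both
arrays are admissible. By~\eqref{eq:gd} and $a_r^2=1$,
\[
u_i(k+1)-u_i(k)
=\frac1{\sqrt m}\sum_{r=1}^m a_r\,p_{ri}\,\x_i^\top\big(\w_r(k+1)-\w_r(k)\big)
=\eta\sum_{j=1}^n\bH(p,q)_{ij}\,e_j(k).
\]
That is, $\e(k+1)=(\bI-\eta\bH(p,q))\,\e(k)$. The eigenvalues of the symmetric
matrix $\bI-\eta\bH^\infty$ lie in $[0,1-\eta\lambda_0]$, so
\[
\norm{\bI-\eta\bH(p,q)}
\le\norm{\bI-\eta\bH^\infty}+\eta\norm{\bH(p,q)-\bH^\infty}
\le1-\eta\lambda_0+\frac{\eta\lambda_0}{3}\le\rho .
\]
Hence $\norm{\e(k+1)}\le\rho^{k+1}\norm{\e(0)}$. \qed

\begin{rem}\label{rem:convex}
Theorems~\ref{thm:gf}, \ref{thm:joint} and~\ref{thm:gd} hold with the same
constants for every convex $\sigma$ with $\sigma(0)=0$ whose right derivative
$\sigma'$ takes values in $[0,1]$, when $\bH^\infty$ is defined from that
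$\sigma'$. Indeed, $\abs{\sigma(z)}\le\abs{z}$ and $\lambda_0\le1$ still hold,
and the estimate for a shift in Lemma~\ref{lem:main} becomes
\[
\E\abs{\sigma'(g_{ri}\pm R)-\sigma'(g_{ri})}
\le\frac1{\sqrt{2\pi}}\int_{\mathbb{R}}\big(\sigma'(z+R)-\sigma'(z)\big)\,dz
\le\frac{R}{\sqrt{2\pi}} .
\]
The rest of the proofs is unchanged.
\end{rem}

\section{Conclusion and Discussion}

The convergence theorem of \citet{du2019} follows from trapping the matrix of
each gradient step between two matrices determined at initialization. The
argument never uses that the slope of ReLU is constant away from zero. For this
reason it treats smooth and non-smooth convex activations alike
(Remark~\ref{rem:convex}), and discrete time costs no more than continuous time.

The method has two limitations. The comparison~\eqref{eq:sandwich} is entrywise,
and passing to the operator norm costs a factor $n$, so we do not claim that the
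width~\eqref{eq:width} is optimal. In deeper networks the slopes are multiplied
by trained weights of both signs, and it is not clear what should
replace~\eqref{eq:sandwich}.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2019)]{arora2019}
S.~Arora, S.~S. Du, W.~Hu, Z.~Li, and R.~Wang.
Fine-grained analysis of optimization and generalization for overparameterized
two-layer neural networks. \emph{ICML}, 2019. arXiv:1901.08584.

\bibitem[Du et~al.(2019)]{du2019}
S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh.
Gradient descent provably optimizes over-parameterized neural networks.
\emph{ICLR}, 2019. arXiv:1810.02054.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Li and Liang(2018)]{li2018}
Y.~Li and Y.~Liang. Learning overparameterized neural networks via stochastic
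gradient descent on structured data. \emph{NeurIPS}, 2018.

\bibitem[Munteanu et~al.(2022)]{munteanu2022}
A.~Munteanu, S.~Omlor, Z.~Song, and D.~P. Woodruff.
Bounding the width of neural networks via coupled initialization: a worst case
analysis. \emph{ICML}, 2022. arXiv:2206.12802.

\bibitem[Nguyen(2021)]{nguyen2021}
Q.~Nguyen. On the proof of global convergence of gradient descent for deep ReLU
networks with linear widths. \emph{ICML}, 2021. arXiv:2101.09612.

\bibitem[Oymak and Soltanolkotabi(2019)]{oymak2019}
S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: gradient
descent takes the shortest path? \emph{ICML}, 2019. arXiv:1812.10004.

\bibitem[Oymak and Soltanolkotabi(2020)]{oymak2020}
S.~Oymak and M.~Soltanolkotabi. Toward moderate overparameterization: global
convergence guarantees for training shallow neural networks.
\emph{IEEE Journal on Selected Areas in Information Theory}, 2020.
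arXiv:1902.04674.

\bibitem[Song and Yang(2019)]{song2019}
Z.~Song and X.~Yang. Quadratic suffices for over-parametrization via matrix
Chernoff bound. arXiv:1906.03593, 2019.

\bibitem[Su and Yang(2019)]{su2019}
L.~Su and P.~Yang. On learning over-parameterized neural networks: a functional
approximation perspective. \emph{NeurIPS}, 2019. arXiv:1905.10826.

\bibitem[Wu et~al.(2019)]{wu2019}
X.~Wu, S.~S. Du, and R.~Ward. Global convergence of adaptive gradient methods
for an over-parameterized neural network. arXiv:1902.07111, 2019.

\bibitem[Zhu(2026)]{zhu2026}
H.~Zhu. Verifying and strengthening neural tangent kernel theory.
arXiv:2611.27487, 2026.

\end{thebibliography}

\appendix
\section{Technical Proofs for Section~\ref{sec:continuous}}
\label{sec:appendix}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
This is the jump argument of \citet{du2019}, with point values in place of local
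averages. Let $F(\w)=\sum_jv_j\,\sigma'(\w^\top\x_j)\,\x_j$, so that
$\mathbf{v}^\top\bH^\infty\mathbf{v}=\E\norm{F(\w)}^2$, and suppose that this
quantity is zero. Off the hyperplanes $\x_j^\perp$ the function $F$ is locally
constant, so it vanishes there. Fix $i$. The subspaces
$\x_i^\perp\cap\x_j^\perp$ with $j\ne i$ are proper in $\x_i^\perp$, so some
$\w\in\x_i^\perp$ lies in none of them. For small $\tau>0$, the points
$\w\pm\tau\x_i$ avoid all the hyperplanes and are separated only by
$\x_i^\perp$. Thus $0=F(\w+\tau\x_i)-F(\w-\tau\x_i)=v_i\x_i$. As $i$ was
arbitrary, $\mathbf{v}=\mathbf{0}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}
\label{sec:proof_joint}

By the Gaussian tail bound, $\max_{r,i}\abs{g_{ri}}\le Z$ except with
probability at most $2mn\exp(-Z^2/2)=\delta$. Assume this and the event of
Lemma~\ref{lem:main}. The width conditions give $R\le1\le Z$ and $RZ\le1/24$.

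Let $T\in(0,\infty]$ be the first time at which some $\norm{\w_r(t)-\w_r(0)}$
reaches $R$ or some $\abs{a_r(t)-a_r(0)}$ reaches $1/12$. Before $T$ the array
$q(t)$ is admissible and $\frac{11}{12}\le\abs{a_r}\le\frac{13}{12}$. Note that
$\e^\top\bH(q,q)\e=\frac1m\sum_r\|\sum_je_jq_{rj}\x_j\|^2$. Together
with~\eqref{eq:chain}, this gives, for almost every $t<T$,
\[
\frac12\frac{d}{dt}\norm{\e}^2
=-\sum_{r=1}^m\big(\norm{\dot\w_r}^2+\dot a_r^2\big)
\le-\Big(\frac{11}{12}\Big)^2\e^\top\bH(q,q)\e
\le-\frac59\lambda_0\norm{\e}^2 .
\]
Hence $\norm{\e(t)}\le\exp(-5\lambda_0t/9)\norm{\e(0)}$ for $t<T$, and
$\sqrt{n/m}\int_0^T\norm{\e}\,dt\le0.9R$. Since
$\abs{\sigma(z_{rj})}\le Z+R\le2Z$ before $T$, we obtain
\[
\int_0^T\norm{\dot\w_r}\,dt\le\frac{13}{12}\cdot0.9R<R,
\qquad
\int_0^T\abs{\dot a_r}\,dt\le2Z\cdot0.9R<\frac1{12}.
\]
Therefore $T=\infty$, and
$\norm{\e(t)}^2\le\exp(-10\lambda_0t/9)\norm{\e(0)}^2$ for all $t\geq 0$. \qed

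\end{document}
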